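# Sharp Error Bounds for a Penalty Method in Infinite-Horizon Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of the Kamihigashi–Yao penalty method for deterministic dynamic programs with discount factor $\beta\in(0,1)$. Consider any compact convex technology with free disposal that can produce all goods, and let $\Lambda$ be its von Neumann growth factor. Take an interior initial state, a nonnegative upper semicontinuous concave return, and a quadratic penalty with weight $i$. We show that the error is $O(1/i)$ if $\beta\Lambda^2>1$. Otherwise the slowest rate over such returns is exactly $i^{-\gamma+o(1)}$, where $\gamma=\log\beta/(2\log(\beta\Lambda))$. Over all compact concave problems with a stationary Slater point, the best exponent at interior states is $1/2$, even for linear returns, and one such problem has no exact continuous penalty. We also show that the convergence result of Kamihigashi and Yao needs an additional assumption: it holds for all returns if and only if the feasibility correspondence is locally bounded.

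**Keywords:** Dynamic programming, penalty method, rate of convergence, von Neumann growth factor.

**AMS Subject Classifications:** 90C39; 90C25; 91B62

## 1 Introduction

A penalty method replaces a constraint by a charge for violating it, with a weight $i$ that tends to infinity. Its accuracy is well understood for finite-dimensional concave programs with Lagrange multipliers, such as those satisfying Slater's condition. A quadratic penalty gives the optimal value up to $O(1/i)$, and a linear penalty is exact for large $i$ [2–4]. Slower rates arise when multipliers do not exist [5].

Kamihigashi and Yao [1] applied the method to infinite-horizon dynamic programming. In each period they charge the squared distance to the graph of the feasibility correspondence. The penalized problem is again stationary, and it can be solved by their monotone convergence principle. Their Proposition 5.1(ii) asserts that the penalized value functions converge to the true one, but gives no rate.

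In this paper we determine how far that result can be improved for concave problems. Our main theorem applies to *every* compact convex technology with free disposal that can produce all goods. At interior initial states, the slowest rate over concave returns is governed by one feature of the technology, its von Neumann growth factor $\Lambda$. The classical rate $O(1/i)$ holds if $\beta\Lambda^2>1$. If $\beta\Lambda^2\le1$, the sharp exponent is
$$\frac{\log\beta}{2\log(\beta\Lambda)}.$$
For each technology, a single continuous concave return attains this exponent at all interior states. For a linear penalty, exactness holds for all concave returns if $\beta\Lambda>1$, and it can fail if $\beta\Lambda<1$.

We then drop free disposal and assume only compactness, concavity, and a stationary Slater point. At interior states each such problem has an exponent above $1/2$, but no larger number works for all of them. This is so even with two state variables and a linear return. We also construct a problem in this class for which no continuous penalty is exact.

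Convergence itself requires some care. We show that [1, Proposition 5.1(ii)] is false as stated, and that local boundedness of the feasibility correspondence is exactly the missing condition.

To our knowledge, no error bound was previously available for the method of [1]. Exact penalties for finite-horizon multistage problems are used in [6], and failures of exactness in sequence spaces appear in [7]. In continuous time, penalized state constraints are studied under inward controllability in [8, 9].

Several of our tools are classical. The growth factor and its supporting prices are due to von Neumann [10] and Gale [11]. The condition $\beta\Lambda>1$ corresponds to the $\delta$-productivity of optimal growth theory [12, 13], and the possibility of extinction in its absence is well known (e.g., [14]). Repairing an infeasible point by mixing it with a Slater point is the idea of [15]. Our contribution is the threshold $\beta\Lambda^2=1$, the exponent, and a matching lower bound for each technology.

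Section 2 describes the penalized problems, and Section 3 characterizes convergence. Section 4 states the error bounds. Section 5 gives two examples and comments on the form of the penalty. The proofs are collected in Section 6.

## 2 Dynamic Programming and Penalties

Let $\Gamma$ be a correspondence from $X\subset\mathbb R^N$ to $X$, with graph $D$. We write $|\cdot|$ for the Euclidean norm, and $x\gg y$ if every coordinate of $x-y$ is positive. The following is assumed throughout.

**Assumption 2.1.** (i) $X$ is nonempty and closed. (ii) $D$ is closed. (iii) Each $\Gamma(x)$ is nonempty and bounded. (iv) $\beta\in(0,1)$, and $u:D\to[0,\mu]$ is upper semicontinuous for some $\mu>0$.

These are Assumptions 5.1 and 5.3 of [1]. Assumption 5.2 there is then satisfied by the zero function.

A path $\{x_t\}$ is *feasible* if $(x_t,x_{t+1})\in D$ for all $t$. The value function is
$$v^*(x_0)=\sup\sum_{t=0}^\infty\beta^tu(x_t,x_{t+1}),\qquad x_0\in X,\tag{1}$$
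where the supremum is over feasible paths from $x_0$. It is the unique bounded solution of the Bellman equation.

Fix $r\ge1$. Let $\tilde u$ equal $u$ on $D$ and $0$ elsewhere. For $i\in\mathbb N$ and $z\in\mathbb R^{2N}$, define
$$u_i(z)=\tilde u(z)-i\operatorname{dist}(z,D)^r,\tag{2}$$
$$\hat u_i(z)=\sup_{z'\in D}\{u(z')-i|z-z'|^r\}.\tag{3}$$
With $r=2$, (2) is the method of [1], while (3) is the Moreau envelope. For concave $u$, the latter is concave and continuously differentiable [16, Theorem 2.26].

Let $v_i^*$ and $\hat v_i$ be the value functions for the returns $u_i$ and $\hat u_i$ when all paths in $\mathbb R^N$ are allowed. Since $u\ge0$, we have $u_i\le\hat u_i$. Hence the errors on $X$ satisfy
$$0\le E_i:=v_i^*-v^*\le\hat E_i:=\hat v_i-v^*.\tag{4}$$
We prove lower bounds for $E_i$ and upper bounds for $\hat E_i$. Our bounds therefore apply to both methods, and to any penalized return between (2) and (3).

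It follows from (3) that
$$\hat v_i(x_0)=\sup\sum_{t=0}^\infty\beta^t\,[u(z_t)-id_t^r],\qquad d_t=|(x_t,x_{t+1})-z_t|,\tag{5}$$
where the supremum is over all $\{x_t\}_{t\ge1}$ in $\mathbb R^N$ and all $\{z_t\}_{t\ge0}$ in $D$.

## 3 A Necessary and Sufficient Condition for Convergence

We begin with a counterexample. Let
$$X=\mathbb R_+,\qquad D=\{(x,y)\in\mathbb R_+^2:y=0\text{ or }xy=1\},\qquad u(x,y)=\min\{x,1\}.$$
Assumption 2.1 holds, and $v^*(0)=0$. But the transition $(0,n)$ is within $1/n$ of $D$, and the state $n$ earns $1$ in the next period. Letting $n\uparrow\infty$ gives $v_i^*(0)\ge\beta$ for every $i$.

Thus [1, Proposition 5.1(ii)] fails as stated. The step that fails is the extraction of a convergent subsequence after inequality (57) there. Part (i) of that proposition and the monotone convergence principle are unaffected.

We call $\Gamma$ *locally bounded* if it maps bounded subsets of $X$ to bounded sets.

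**Theorem 3.1.** (i) *If $\Gamma$ is locally bounded, then $\hat E_i(x_0)\downarrow0$ for every $x_0\in X$.* (ii) *If $\Gamma$ is not locally bounded, then there exist a continuous return $u:D\to[0,1]$ and $x_0\in X$ such that $\inf_iE_i(x_0)>0$.*

*Proof.* See Subsection 6.2. □

## 4 Sharp Error Bounds

We now turn to concave problems.

**Assumption 4.1.** $X$ and $D$ are compact and convex.

Let $\mathcal U$ be the set of upper semicontinuous concave functions from $D$ to $\mathbb R_+$. Each of them is bounded. The next assumption is standard in multisector growth theory.

**Assumption 4.2.** (i) $X\subset\mathbb R^N_+$. (ii) If $(x,y)\in D$, $x\le x'\in X$, and $0\le y'\le y$, then $(x',y')\in D$. (iii) There exists $(x,y)\in D$ with $y\gg0$.

Under these assumptions $0\in X$, and $(x,0)\in D$ for all $x\in X$. The *von Neumann growth factor* is
$$\Lambda=\sup\{L>0:(\xi,L\xi)\in D\text{ for some }\xi\gg0\}.\tag{6}$$
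We have $\Lambda\in(0,\infty]$, because $((x+y)/2,\,y/2)\in D$ for $(x,y)$ as in (iii). For $0<L<1/\beta$, define
$$\gamma(L)=\frac{\log\beta}{r\log(\beta L)}.\tag{7}$$
This function is continuous and strictly increasing, and $\gamma(1)=1/r$. Our main result is the following.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $x_0\in\operatorname{int}X$.*

(i) *Suppose that $\beta\Lambda^r>1$, and let $u\in\mathcal U$. If $r>1$, then $\hat E_i(x_0)=O(i^{-1/(r-1)})$. If $r=1$, then $\hat E_i(x_0)=0$ for all large $i$.*

(ii) *Suppose that $\beta\Lambda^r\le1$ and $\beta\Lambda<1$. Then $\hat E_i(x_0)=O(i^{-\gamma(\Lambda)+\epsilon})$ for every $u\in\mathcal U$ and $\epsilon>0$. Furthermore, there is a continuous $u\in\mathcal U$, depending only on $D$, for which*
$$\lim_{i\uparrow\infty}\frac{\log E_i(x_0)}{\log i}=-\gamma(\Lambda).\tag{8}$$

*Proof.* See Subsection 6.3. □

The only case not covered is $r=1$ with $\beta\Lambda=1$. The return in (8) is nondecreasing in $x$ and nonincreasing in $y$, as is usual in growth models.

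For $r=2$, the exponent $\gamma(\Lambda)$ is below $1$ exactly when $\beta\Lambda^2<1$. For example, it is about $0.66$ if $\beta=0.96$ and $\Lambda=1.01$. If one good is an exhaustible resource, then $\Lambda\le1$, and the exponent is at most $1/2$ however productive the other sectors are.

The threshold has a simple interpretation, which is not used in the proofs. If $\beta\Lambda<1$, it can be optimal to run down the stocks, and their current-value shadow price $p_t$ then grows like $(\beta\Lambda)^{-t}$. A small violation $d$ in period $t$ yields about $\beta^t(p_td-id^2)$, whose maximum is $\beta^tp_t^2/(4i)$. These gains are summable exactly when $\beta\Lambda^2>1$.

Our second result does not require free disposal. We call $\bar x$ a *stationary Slater point* if $(\bar x,\bar x)\in\operatorname{int}D$.

**Theorem 4.2.** (i) *Let Assumption 4.1 hold, and suppose that there is a stationary Slater point. For each $x_0\in\operatorname{int}X$ there exists $\epsilon>0$ such that $\hat E_i(x_0)=O(i^{-1/r-\epsilon})$ for every $u\in\mathcal U$.*

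(ii) *For every $\beta\in(0,1)$ and $\epsilon>0$ there is such a problem, with $N=2$ and $u$ linear, in which $E_i(x_0)\ge i^{-1/r-\epsilon}$ for every $x_0\in X$ and all large $i$.*

*Proof.* See Subsection 6.4. □

Thus for a quadratic penalty, Slater's condition guarantees only the square root of the finite-dimensional rate.

## 5 Examples and Comments

One convex quadratic constraint is enough to lose the rate $O(1/i)$. In this section we write $x=(k,s)$ and $y=(k',s')$ when $N=2$.

**Proposition 5.1.** *Let $r=2$ and $1<\Lambda<\beta^{-1/2}$. Let*
$$X=[0,1]^2,\qquad D=\{(x,y)\in X\times X:k'/\Lambda+(s')^2\le k\},\qquad u(x,y)=s'.$$
*Then there is a stationary Slater point. For some $c>0$, every $x_0\in X$, and all large $i$,*
$$E_i(x_0)\ge c\,i^{-(2\gamma(\Lambda)+1)/3}.$$
*The exponent $(2\gamma(\Lambda)+1)/3$ is less than $1$. The same bound holds if $\tilde u$ is replaced by the linear function $s'$ on $\mathbb R^4$.*

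*Proof.* See Subsection 6.4. □

It is noted in [1] that other functions of the distance can be used as penalties. The next result shows that no continuous choice restores exactness in general.

**Proposition 5.2.** *For every $\beta\in(0,1)$ there is a problem satisfying Assumption 4.1, with $N=2$, a stationary Slater point, and a discontinuous return $u\in\mathcal U$, that has the following property. For every $x_0$ in a nonempty open subset of $X$ and every continuous $P:\mathbb R^4\to\mathbb R_+$ vanishing on $D$, the unconstrained problem with return $\tilde u-P$ has value strictly greater than $v^*(x_0)$.*

*Proof.* See Subsection 6.5. □

We add two comments. First, the slow rates under Slater's condition come from discounting the penalty, which is what keeps the problem stationary. Suppose that $i\beta^td_t^2$ in (5) is replaced by $id_t^2$. Under the assumptions of Theorem 4.2(i), Lemmas 6.1 and 6.2 below bound the error by $\sum_tK^2\omega^{2t}/(4i)$ with $\omega<1$. The rate $O(1/i)$ is then recovered.

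Second, adding a constant to $u$ leaves $\hat E_i$ unchanged but can change $E_i$, because the extension $\tilde u$ then imposes a fixed charge on every violation. If $\inf u\ge\beta\sup u$, no violation ever pays in (2). In that case the fixed charge enforces the constraint by itself, and the penalty term plays no role. Our lower bounds use returns with minimum zero, and they also apply to (3), which has no such charge.

## 6 Proofs

The letter $C$ denotes a positive constant that may change from line to line. It never depends on $i$, on the time indices, or on the paths considered.

### 6.1 Preliminary Results

In this subsection Assumption 4.1 holds and $u\in\mathcal U$. For $L>0$, put $M=\max\{L,1\}$ and $m=\min\{L,1\}$.

We say that $x_0\in X$ is *$L$-expansible* if there exist $\eta>0$ and a sequence $\{\bar x_t\}_{t\ge0}$ with $\bar x_0=x_0$ such that
$$\big((1-\tau)\bar x_t+\tau x+w,\ \bar x_{t+1}\big)\in D\tag{9}$$
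whenever $t\ge0$, $x\in X$, $|w|\le\eta m^t$, and $0\le\tau\le1-1/M$. For $t=0$ we require (9) only with $\tau=0$.

**Lemma 6.1.** *Let $x_0\in\operatorname{int}X$.* (i) *Under Assumption 4.2, $x_0$ is $L$-expansible for every $L\in(0,\Lambda)$.* (ii) *If there is a stationary Slater point, then $x_0$ is $L$-expansible for all $L>1$ sufficiently close to $1$.*

*Proof.* (i) Choose $L'>L$ and $\xi\gg0$ with $(\xi,L'\xi)\in D$. The set $D$ is convex and contains $(0,0)$, so we may scale $\xi$ down. Also, $X$ contains a box $[0,y]$ with $y\gg0$. We may thus assume that $\xi\ll x_0$ and that $L'\xi$ and $(L'/L)\xi$ lie in $\operatorname{int}X$.

The set $O=\{x\in\operatorname{int}X:x\gg\xi\}$ is open, it contains $x_0$, and $O\times\{L'\xi\}\subset D$. Define $\bar x_t=m^{t-1}L'\xi$ for $t\ge1$.

Suppose that $L>1$. The points $(1-\tau)L'\xi+\tau x$ with $x\in X$ and $0\le\tau\le1-1/L$ form a compact subset of $O$. Hence (9) holds for small $\eta$.

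Suppose that $L\le1$, so that $\tau=0$. Choose $\eta$ so that $O$ contains the closed $\eta$-balls around $x_0$ and $(L'/L)\xi$. Then (9) holds for $t=0$. For $t\ge1$ we have
$$(\bar x_t+w,\bar x_{t+1})=L^t\big((L'/L)\xi+L^{-t}w,\ L'\xi\big)\in D.$$

(ii) Let $\bar x$ be a stationary Slater point. Write $x_0=(1-\sigma)x_0'+\sigma\bar x$ with $x_0'\in X$ and $\sigma\in(0,1)$. Take a feasible path $\{x_t'\}$ from $x_0'$, and let $\bar x_t=(1-\sigma)x_t'+\sigma\bar x$. By convexity, $D$ contains a closed ball of some fixed radius $2\eta$ around each $(\bar x_t,\bar x_{t+1})$. Thus (9) holds if $(1-1/L)\operatorname{diam}X\le\eta$. □

The next lemma bounds the cost of turning an arbitrary path into a feasible one.

**Lemma 6.2.** *Let $x_0$ be $L$-expansible with $\beta L\ne1$, and let $\omega=\max\{\beta,1/L\}$. There exists $K>0$ such that, for all $T\ge1$ and all sequences as in* (5),
$$\sum_{t<T}\beta^tu(z_t)\le v^*(x_0)+K\sum_{t<T}\omega^td_t.\tag{10}$$

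*Proof.* Write $z_t=(a_t,b_t)$, and set $b_{-1}=x_0$ and $d_{-1}=0$. Let $g_t=|a_t-b_{t-1}|$, so that $g_t\le d_{t-1}+d_t$. If $g_t=0$ for all $t<T$, then $z_0,\dots,z_{T-1}$ begin a feasible path from $x_0$, and (10) follows from $u\ge0$.

Otherwise define, for $0\le t<T$,
$$\lambda_t=\max_{0\le j<T}\frac{g_j}{\eta m^j}\min\{1,M^{t-j}\}>0,$$
and let $\lambda_{-1}=\lambda_0$. Then $\lambda_{t-1}\le\lambda_t\le M\lambda_{t-1}$ and $g_t\le\eta m^t\lambda_t$. Hence $\tau_t=1-\lambda_{t-1}/\lambda_t$ lies in $[0,1-1/M]$, and $\tau_0=0$.

Let $S$ be the number of $t\in\{0,\dots,T-1\}$ with $\lambda_t\le1$. For $0\le t\le S$, put
$$y_t=(1-\lambda_{t-1})b_{t-1}+\lambda_{t-1}\bar x_t,$$
so that $y_0=x_0$. For $t<S$, let $w_t=(1-\lambda_t)(b_{t-1}-a_t)/\lambda_t$. Then $|w_t|\le\eta m^t$, and direct substitution gives
$$(y_t,y_{t+1})=(1-\lambda_t)z_t+\lambda_t\big((1-\tau_t)\bar x_t+\tau_tb_{t-1}+w_t,\ \bar x_{t+1}\big).\tag{11}$$
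By (9), this is a convex combination of two points of $D$. Since $u$ is concave and nonnegative,
$$u(y_t,y_{t+1})\ge u(z_t)-\mu\lambda_t.$$

Continue from $y_S$ along any feasible path. The last inequality also holds for $S\le t<T$, because $\lambda_t>1$ there. Therefore
$$\sum_{t<T}\beta^tu(z_t)-v^*(x_0)\le\mu\sum_{t<T}\beta^t\lambda_t\le\mu\sum_{j<T}\frac{g_j}{\eta m^j}\sum_{t=0}^\infty\beta^t\min\{1,M^{t-j}\}.$$
As $\beta M\ne1$, the inner sum is at most $C\max\{\beta,1/M\}^j$. Moreover, $\max\{\beta,1/M\}/m=\omega$. Now (10) follows from $g_j\le d_{j-1}+d_j$. □

**Lemma 6.3.** *Let $x_0$ be $L$-expansible with $\beta L\ne1$.* (i) *If $\beta L^r>1$, then the conclusions of Theorem 4.1(i) hold.* (ii) *If $\beta L^r<1$, then $\hat E_i(x_0)=O(i^{-\gamma(L)})$.*

*Proof.* By (5) and (10), for every $T\ge1$,
$$\hat E_i(x_0)\le\frac{\mu\beta^T}{1-\beta}+\sum_{t<T}G_t,\qquad G_t=\sup_{d\ge0}\{K\omega^td-i\beta^td^r\}.\tag{12}$$
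If $r=1$, then $G_t=0$ whenever $K\omega^t\le i\beta^t$. If $r>1$, the expression in braces is positive only for $d^{r-1}<K\omega^t/(i\beta^t)$, so
$$G_t\le C\,i^{-1/(r-1)}(\omega^r/\beta)^{t/(r-1)}.$$

(i) If $r=1$, then $\omega=\beta$. If $r>1$, then $\omega^r<\beta$. In both cases the claim follows on letting $T\uparrow\infty$ in (12).

(ii) Here $\beta L<1$ and $\omega=1/L$. For large $i$, let $T$ be the largest integer with $K(\beta L)^{-rT}\le i$. Then $\beta^T=O(i^{-\gamma(L)})$. If $r=1$, then $G_t=0$ for all $t<T$. If $r>1$, the bounds on $G_t$ grow geometrically in $t$, so
$$\sum_{t<T}G_t\le C\,[\,i(\beta L^r)^T]^{-1/(r-1)}\le C\beta^T.$$
The claim follows from (12). □

### 6.2 Proof of Theorem 3.1

(i) We follow [1, Subsection 6.4] and supply the compactness step. For each $i$, choose sequences in (5) whose payoff is at least $\hat v_i(x_0)-1/i\ge-1$. Then
$$i\sum_t\beta^t(d_t^i)^r\le\frac{\mu}{1-\beta}+1,$$
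so $d_t^i\to0$ for each $t$.

Write $z_t^i=(a_t^i,b_t^i)$. If $\{x_t^i\}_i$ is bounded, then so is $\{a_t^i\}_i$. By local boundedness so is $\{b_t^i\}_i$, and hence so is $\{x_{t+1}^i\}_i$. By induction and a diagonal argument, there is a subsequence along which $z_t^i\to(x_t,x_{t+1})$ for all $t$. The limit path is feasible because $D$ is closed.

Since $\hat v_i(x_0)$ is nonincreasing in $i$, upper semicontinuity of $u$ and Fatou's lemma give
$$\lim_i\hat v_i(x_0)\le\sum_t\beta^tu(x_t,x_{t+1})\le v^*(x_0).$$

(ii) There exist $(a_n,y_n)\in D$ with $a_n\to x_0\in X$ and $|y_n|\to\infty$. For $k\in\mathbb N$, define
$$f_k(x)=\sup_{n\ge k}\max\{1-n|x-y_n|,0\},\qquad A_k=\{x\in X:f_k(x)>0\}.$$
Only finitely many terms are nonzero on any bounded set, so $f_k$ is continuous. Let $V_k$ be the value function for the return $u(x,y)=f_k(x)$, and let $H_k=\sup_XV_k$.

The functions $V_k$ are nonincreasing in $k$, and $V_k(y_k)\ge1$. Hence $H_k\downarrow H$ for some $H\ge1$. A path earns nothing before it enters $A_k$, so $H_k=\sup_{A_k}V_k$.

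Fix $k$ so large that $\beta H_k<H$ and $A_k$ does not meet the bounded set $\{x_0\}\cup\Gamma(x_0)$. Take $u=f_k$. Then
$$v^*(x_0)\le\beta^2H_k<\beta H.$$
For $j\ge k$, choose $\xi_j\in A_j$ with $V_j(\xi_j)\ge H-1/j$. The point $\xi_j$ is within $1/n$ of $y_n$ for some $n\ge j$, so $\operatorname{dist}((x_0,\xi_j),D)\to0$. Since $V_k\ge V_j$,
$$v_i^*(x_0)\ge-i\operatorname{dist}((x_0,\xi_j),D)^r+\beta(H-1/j).$$
Letting $j\uparrow\infty$ gives $v_i^*(x_0)\ge\beta H$ for every $i$.

### 6.3 Proof of Theorem 4.1

For part (i), choose $L<\Lambda$ with $\beta L^r>1$ and $\beta L\ne1$, and apply Lemmas 6.1(i) and 6.3(i). For the upper bound in part (ii), apply Lemmas 6.1(i) and 6.3(ii) with $L<\Lambda$ close to $\Lambda$.

It remains to prove the lower bound, for which we assume only that $\beta\Lambda<1$. We first recall the supporting prices of [10, 11].

**Lemma 6.4.** *There exists $q\in\mathbb R_+^N\setminus\{0\}$ such that*
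$$\forall(x,y)\in D,\qquad q\cdot y\le\Lambda\,q\cdot x.\tag{13}$$

*Proof.* Suppose that $y\gg\Lambda x$ for some $(x,y)\in D$. For small $\epsilon>0$, let $x'=(1-\epsilon)x+\epsilon y\gg0$. Mixing $(x,y)$ with $(y,0)$ gives $(x',(1-\epsilon)y)\in D$, and $(1-\epsilon)y\gg\Lambda x'$. By free disposal this contradicts (6).

Thus the convex set $\{y-\Lambda x:(x,y)\in D\}$ does not meet the open positive orthant. A separating hyperplane gives $q$. □

Normalize $q$ so that $\max_{x\in X}\Lambda\,q\cdot x=1$, and let $\xi\in X$ attain this maximum. Let $U:\mathbb R_+\to\mathbb R_+$ be continuous, concave, and differentiable on $(0,\infty)$, with
$$U(0)=0,\qquad U(1)=1,\qquad U'(0+)=\infty,\qquad U'(1)=1/2.$$
Then $U$ is nondecreasing, and $U(ac)\le\max\{1,a\}U(c)$ for $a,c\ge0$. Define
$$u(x,y)=U(\Lambda\,q\cdot x-q\cdot y).\tag{14}$$
This return is continuous and belongs to $\mathcal U$. Its value function is concave, and optimal paths exist by compactness.

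The next lemma shows that all optimal paths run down the stock at a geometric rate, whatever the remaining structure of $D$. It then uses this fact to construct a profitable violation.

**Lemma 6.5.** *Let $\{x_t\}$ be an optimal path from any $x_0\in X$, and let $k_t=q\cdot x_t$. Then for all $t\ge1$,*
$$k_t\le C(\beta\Lambda)^tU(k_t).\tag{15}$$
*Furthermore, for all $T\ge1$ and $\delta\in(0,1]$,*
$$E_i(x_0)\ge\beta^T\big[\beta U(\delta)-i|\xi|^r\delta^r-CU(k_T)\big].\tag{16}$$

*Proof.* By (13), along any feasible path from $x$ the argument of $U$ in period $t$ is at most $\Lambda^{t+1}q\cdot x$. Since $\beta\max\{1,\Lambda\}<1$,
$$0\le v^*(x)\le U(q\cdot x)\sum_{t=0}^\infty\beta^t\max\{1,\Lambda\}^{t+1}=CU(q\cdot x).\tag{17}$$
Define
$$h(x)=\lim_{\epsilon\downarrow0}\frac{v^*(x)-v^*((1-\epsilon)x)}{\epsilon}.$$
By concavity the limit exists in $[-\infty,\infty)$, and $h(x)\le v^*(x)-v^*(0)=v^*(x)$.

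Inequality (15) is trivial if $k_t=0$, so let $k_t>0$. Then $k_0,\dots,k_t$ are all positive by (13). Fix $0\le j<t$, and put $c_j=\Lambda k_j-k_{j+1}\in[0,1]$.

By free disposal, $(x_j,(1-\epsilon)x_{j+1})\in D$. Optimality gives
$$U(c_j+\epsilon k_{j+1})-U(c_j)\le\beta\big[v^*(x_{j+1})-v^*((1-\epsilon)x_{j+1})\big].$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Since $U'(0+)=\infty$, we obtain $c_j>0$ and
$$U'(c_j)k_{j+1}\le\beta h(x_{j+1}).\tag{18}$$

By convexity, $((1-\epsilon)x_j,(1-\epsilon)x_{j+1})\in D$. Hence
$$v^*((1-\epsilon)x_j)\ge U((1-\epsilon)c_j)+\beta v^*((1-\epsilon)x_{j+1}),$$
and equality holds at $\epsilon=0$. Subtracting, dividing by $\epsilon$, and letting $\epsilon\downarrow0$ gives
$$h(x_j)\le c_jU'(c_j)+\beta h(x_{j+1}).\tag{19}$$

Combining (18) and (19) with $c_j+k_{j+1}=\Lambda k_j$ yields
$$\frac{h(x_j)}{k_j}\le\beta\Lambda\,\frac{h(x_{j+1})}{k_{j+1}}.$$
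Also, $h(x_1)/k_1\ge U'(c_0)/\beta\ge1/2$ by (18). It follows that $k_t\le2(\beta\Lambda)^{t-1}h(x_t)$. Now (15) follows from $h\le v^*$ and (17).

To prove (16), consider the path
$$x_0,\ \dots,\ x_T,\ \delta\xi,\ 0,\ 0,\ \dots$$
Only the transition $(x_T,\delta\xi)$ can be infeasible. It is within $\delta|\xi|$ of $(x_T,0)\in D$, so its penalized return is at least $-i|\xi|^r\delta^r$. The next transition earns $u(\delta\xi,0)=U(\delta)$. From period $T$ on, the optimal path earns $v^*(x_T)\le CU(k_T)$. Comparing the two paths gives (16). □

To complete the proof, take $U(0)=0$ and
$$U(c)=\exp\big(1-\sqrt{1-\log c}\,\big)\quad(0<c\le1),\qquad U(c)=\frac{1+c}{2}\quad(c\ge1).\tag{20}$$
For $c\le1$ and $\ell=1-\log c\ge1$, we have $U'(c)=e^{\ell-\sqrt\ell}/(2\sqrt\ell)$. This equals $1/2$ at $\ell=1$ and increases to infinity with $\ell$. Hence $U$ has the required properties. In addition, for each $\epsilon>0$, as $\delta\downarrow0$,
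$$U(\delta)=\delta^{o(1)},\qquad U(\delta^{1+\epsilon})=o(U(\delta)).\tag{21}$$

Fix $\epsilon>0$. For large $i$, let $\delta=i^{-(1+\epsilon)/r}$, and let $T$ be the smallest integer with $(\beta\Lambda)^T\le\delta^{1+\epsilon}$. Since $U(k_T)\le U(1/\Lambda)$, (15) gives $k_T\le C\delta^{1+\epsilon}$. By (21), both $U(k_T)$ and $i\delta^r=i^{-\epsilon}$ are $o(U(\delta))$. By the choice of $T$,
$$\beta^T\ge\beta\,i^{-(1+\epsilon)^2\gamma(\Lambda)}.$$
Thus (16) gives $E_i(x_0)\ge i^{-(1+\epsilon)^2\gamma(\Lambda)-o(1)}$. Since $\epsilon$ was arbitrary,
$$\forall x_0\in X,\qquad\liminf_{i\uparrow\infty}\frac{\log E_i(x_0)}{\log i}\ge-\gamma(\Lambda).\tag{22}$$
Together with the upper bound and (4), this proves (8).

### 6.4 Proofs of Theorem 4.2 and Proposition 5.1

By Lemma 6.1(ii), $x_0$ is $L$-expansible for some $L>1$ with $\beta L^r<1$. Since $\gamma(L)>1/r$, Theorem 4.2(i) follows from Lemma 6.3(ii).

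For the lower bounds, let $1<\Lambda<1/\beta$, and let $U$ be as in Lemma 6.5. Define $X=[0,1]^2$, $u(x,y)=s'$, and
$$D=\{((k,s),(k',s'))\in X\times X:\ k'\le\Lambda k,\ \ s'\le U(k-k'/\Lambda)\}.\tag{23}$$
This set is compact and convex, and $(x,0)\in D$ for all $x\in X$. The point $(1/2,s)$ is a stationary Slater point for small $s>0$.

It is optimal to choose $s'=U(k-k'/\Lambda)$. Hence $v^*(k,s)$ equals the value at $k$ of the one-good problem with technology $\{(k,k')\in[0,1]^2:k'\le\Lambda k\}$ and return (14), where $q=1/\Lambda$ and $\xi=1$.

The path used to prove (16) carries over to (23). Follow an optimal path up to $x_T$, and then move to $(\delta,0)$, $(0,U(\delta))$, $(0,0)$, and so on. The only transition that can be infeasible is within $\delta$ of $D$. Therefore (16) holds for (23), with $k_T$ taken from the one-good problem. That transition has $s'=0$, so (16) also holds when $u$ is extended linearly.

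Take $U$ as in (20), and take $\Lambda$ so close to $1$ that $\gamma(\Lambda)<1/r+\epsilon$. The argument leading to (22) then gives Theorem 4.2(ii).

For Proposition 5.1, take $r=2$ and $U(c)=\sqrt c$. By (15), $U(k_T)\le C(\beta\Lambda)^T$. Hence, for a fixed $C_0>0$,
$$E_i(x_0)\ge\beta^T\big[\beta\sqrt\delta-i\delta^2-C_0(\beta\Lambda)^T\big].$$
Choose $\delta$ with $i\delta^{3/2}=\beta/3$. For large $i$, let $T\ge1$ be the smallest integer with $C_0(\beta\Lambda)^T\le\beta\sqrt\delta/3$. The bracket is then at least $\beta\sqrt\delta/3$. Since $\beta=(\beta\Lambda)^{2\gamma(\Lambda)}$, we also have $\beta^T\ge\delta^{\gamma(\Lambda)}/C$. Therefore
$$E_i(x_0)\ge\delta^{\gamma(\Lambda)+1/2}/C\ge c\,i^{-(2\gamma(\Lambda)+1)/3}.$$
Finally, $\gamma(\Lambda)<1$ because $\beta\Lambda^2<1$.

### 6.5 Proof of Proposition 5.2

Fix $1<\Lambda<1/\beta$, and let $\theta=\beta\Lambda$. With the convention $0/0=0$, define
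$$X=\{(k,s):s\ge0,\ s^2\le k\le1\},$$
$$D=\{((k,s),(k',s'))\in X\times X:\ s'\ge\sqrt\theta\,s,\ \ \Lambda k-k'\ge(1-\beta)\Lambda s^2\},$$
$$u(x,y)=1-\frac{(1-\beta)\Lambda s^2}{\Lambda k-k'}.$$
Both sets are compact and convex, and $(\theta k,\sqrt\theta\,s)\in\Gamma(k,s)$. The point $(1/2,s)$ is a stationary Slater point for small $s>0$. The function $s^2/c$ is convex and lower semicontinuous for $c\ge0$, so $u\in\mathcal U$, with values in $[0,1]$.

We claim that $v^*$ equals the bounded function
$$V(k,s)=\frac{1-s^2/k}{1-\beta}.$$
It suffices to check the Bellman equation, which is immediate for $s=0$. Let $s>0$ and $(x,y)\in D$. Then $k'>0$ and $c=\Lambda k-k'>0$. By the Cauchy–Schwarz inequality,
$$u(x,y)+\beta V(y)\le\frac1{1-\beta}-\frac{\Lambda s^2}{1-\beta}\left[\frac{(1-\beta)^2}{c}+\frac{\beta^2}{k'}\right]\le\frac1{1-\beta}-\frac{\Lambda s^2}{(1-\beta)(c+k')}=V(x).$$
Equality holds at $y=(\theta k,\sqrt\theta\,s)$, which proves the claim.

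Let $x_0=(k_0,s_0)\in\operatorname{int}X$ satisfy $\sigma:=s_0^2/k_0>1-\beta$. Such states form a nonempty open set. The path $x_t=(\theta^tk_0,\theta^{t/2}s_0)$ is optimal and converges to $0$. Along it, $v^*(x_t)=(1-\sigma)/(1-\beta)$, whereas $v^*(0)=1/(1-\beta)$.

Follow this path up to $x_T$, then move to $0$ and stay there. With return $\tilde u-P$, the payoff exceeds $v^*(x_0)$ by at least
$$\beta^T\left[\frac{\sigma-(1-\beta)}{1-\beta}-P(x_T,0)\right].$$
Since $P$ is continuous and $(0,0)\in D$, we have $P(x_T,0)\to0$. The expression above is therefore positive for large $T$.
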